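# SHARP STATIONARITY BOUNDS FOR ANNEALED α-GRPO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

α-GRPO controls the strength of advantage shaping by a parameter α, which is annealed toward 1 to recover the mean-reward objective. Its known stationarity guarantee needs bounded scores, deteriorates with the group size, and does not tend to zero for linear or cosine schedules. We prove a stronger bound that needs only Lipschitz scores. Its bias term depends on a local average of the schedule, which can square the previous rate. We then show that the bound is the true worst case for every schedule between GRPO and RLOO. For groups of at least four, it is sharp up to universal constants in the stepsizes, the horizon, the batch size, the group size and both score constants. For stronger shaping, the gap is at most logarithmic in the group size. Finally, we determine the best rule for choosing the output index under monotone annealing. With a tuned constant stepsize, the exact worst-case rates for the squared gradient norm are $T^{-2/5}$ for linear and $T^{-4/9}$ for cosine annealing.

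## 1 INTRODUCTION

In reinforcement learning from verifiable rewards (RLVR), a language model is trained on binary feedback about its own responses. GRPO (Shao et al., 2024) standardizes this feedback within a group of responses, while RLOO and Dr. GRPO only center it (Ahmadian et al., 2024; Liu et al., 2025). Standardization changes the objective being optimized (Davis & Recht, 2025). Anonymous (2026) placed these rules in one family, α-GRPO, and bounded the mean-reward gradient along runs in which the shaping is gradually switched off. We ask what a given shaping schedule actually costs, and answer with matching upper and lower bounds.

### 1.1 SETUP AND BACKGROUND ON SHAPED GROUP ESTIMATORS

**Setup.** Prompts $Q$ are uniform on a finite set, and responses lie in a finite set $\mathcal O$. The policy $\pi_\theta(o\mid q)>0$ is differentiable in $\theta\in\mathbb R^D$, with score $S=\nabla\log\pi_\theta(o\mid q)$. Rewards are binary. We write $\rho_q(\theta)$ for the probability of a correct response, $J=\mathbb E_Q\rho_Q$ for the mean reward, and $J^*=\sup J$. For a group size $G\ge2$ and $\alpha\in[0,1]$, put
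$$m(\rho)=\rho(1-\rho),\quad d(\rho)=\min\{\rho,1-\rho\},\quad c_G=\tfrac{G-1}{G},\quad \delta=1-\alpha,\quad \mu=\min\{1,2\alpha\}.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless stated otherwise.

**The α-GRPO update.** Draw a prompt and $G$ independent responses with rewards $R_i$ and scores $S_i$. Let $X=\sum_iR_i$ and $\widehat m=m(X/G)$. The group estimator is $Y=0$ if $X\in\{0,G\}$, and otherwise
$$Y=\frac1G\sum_{i=1}^G\frac{R_i-X/G}{\widehat m^{1-\alpha}}S_i=\widehat m^{\alpha}(\bar S_+-\bar S_-).\tag{1}$$
Here $\bar S_+$ and $\bar S_-$ are the average scores of the correct and the incorrect responses. GRPO is $\alpha=\frac12$, and RLOO is $\alpha=1$ up to the factor $c_G$. Given deterministic sequences $(\alpha_t)$ and $(\eta_t)$, the algorithm is
$$\theta_{t+1}=\theta_t+\eta_t\widehat g_t,\tag{2}$$
where $\widehat g_t$ averages $B$ fresh independent copies of $Y$ at $(\theta_t,\alpha_t)$. We write $\gamma_t=c_G\eta_t$.

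Given the prompt and mixed rewards, $\bar S_+-\bar S_-$ has mean $\nabla\rho/m(\rho)$. So $\mathbb EY=g_\alpha(\theta):=\mathbb E_Q[w_\alpha(\rho_Q)\nabla\rho_Q]$, where
$$w_\alpha(\rho)=\frac{\mathbb E[\widehat m^\alpha\mathbf 1_{\{0<X<G\}}]}{m(\rho)}=c_G\,\mathbb E\Big[m\Big(\frac{N+1}{G}\Big)^{-\delta}\Big],\qquad N\sim\mathrm{Bin}(G-2,\rho).\tag{3}$$
The second equality uses $m(k/G)\binom Gk=c_G\binom{G-2}{k-1}$. This representation is due to Davis & Recht (2025) and Anonymous (2026, Proposition 2).

**The known guarantee and related work (more in Appendix A).** Suppose that scores are $L$-Lipschitz and bounded by $\Pi$. Take a constant stepsize $\eta\le1/(2c_G(L+\Pi^2))$ and an index $\tau$ uniform on $\{0,\dots,T-1\}$. Theorem 9 of Anonymous (2026) gives
$$\mathbb E\|\nabla J(\theta_\tau)\|^2\le\frac{4(J^*-J(\theta_0))}{c_G\eta T}+\frac{8\Pi^2}{T}\sum_{t<T}\Big[\Big(\frac{G^2}{G-1}\Big)^{\delta_t}-1\Big]^2+\frac{8(L+\Pi^2)\Pi^2\eta}{c_GB}.\tag{4}$$
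Finer variance bounds are known for unshaped advantages (Zhou et al., 2026; Pang et al., 2026). We know of no earlier improvement of the schedule term in (4), and of no lower bound for it.

### 1.2 FROM PER-STEP BIAS TO LOCALLY AVERAGED BIAS

Bound (4) charges each step for its squared bias. The gradient, however, responds to the displacement accumulated over roughly $1/(L\gamma_t)$ steps. The bias should therefore be averaged on that time scale before it is squared. For a sequence $(z_t)_{t\ge s}$ and $L\gamma_t\le1$, define
$$\bar z_s=0,\qquad \bar z_{t+1}=(1-L\gamma_t)\bar z_t+L\gamma_tz_t.\tag{5}$$
Convexity gives $L\gamma_t(\bar z_t^2-z_t^2)\le\bar z_t^2-\bar z_{t+1}^2$, and summing yields
$$\sum_{t=s}^{T-1}\gamma_t\bar z_t^2\le\sum_{t=s}^{T-1}\gamma_tz_t^2.\tag{6}$$

Our **main contributions** are as follows.

- We replace (4) by a bound that is term by term no larger, uses the averaged bias, and allows unbounded scores (Theorem 5).
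- We prove a matching lower bound for each individual schedule, using actual policies and their own sampling noise (Theorem 6).
- We find the optimal choice of output index for monotone schedules (Theorem 7), and deduce exact rates for linear and cosine annealing.

Table 1: Orders of magnitude for $G\ge4$, with $M=\min\{L,\Pi^2\}$. The last three rows take $L=\Pi=1$, fixed $B$ and $G$, and the best constant stepsize. In the last two rows, the right column uses the best output index.

| Quantity | Bound (4) | Exact worst case |
|---|---|---|
| Bias term at $\alpha=\frac12$ | $\Pi^2G$ | $M$ |
| Coefficient of $\eta/B$ for $\alpha\ge\frac12$ | $(L+\Pi^2)\Pi^2$ | $L(M+\Pi^2/G)$ |
| One GRPO step in every $T^{1/4}$ steps | $T^{-1/4}$ | $T^{-1/2}$ |
| Linear annealing | $1$ | $T^{-2/5}$ |
| Cosine annealing | $1$ | $T^{-4/9}$ |

## 2 GROUP-SIZE EFFECTS ON THE PROMPT WEIGHTS

### 2.1 How large the weights can be

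The maximum of $w_\alpha$ grows like $G^\delta$, which explains the factor in (4). But the weight is large only near $\rho\in\{0,1\}$, where $\nabla\rho$ is small. The next result quantifies this in terms of the normalizing constant $C_\alpha=\int_0^1w_\alpha$.

**Proposition 1 (Upper estimates).** *For $G\ge2$, $\alpha\in[0,1]$ and $\rho\in(0,1)$:*

- *(a) $c_G\le w_\alpha\le\min\{1/m,\ c_G(G^2/(G-1))^\delta\}$;*
- *(b) $|w_\alpha'|\le w_\alpha/d$;*
- *(c) $w_\alpha\,d\log(1/d)\le C_\alpha$;*
- *(d) $\frac12\le C_\alpha\le2\min\{1/\alpha,\log(eG)\}$.*

Appendix B contains the proof. The logarithm in (c) is what lets us dispense with bounded scores.

### 2.2 How unequal the weights must be

**Proposition 2 (Weight gap).** *If $G\ge4$, $\rho_1\in[\frac1{10},\frac15]$ and $\rho_2\in[\frac3{10},\frac12]$, then $w_\alpha(\rho_1)-w_\alpha(\rho_2)\ge\delta/60$.*

*Proof.* Let $n=G-2$ and $Z=|N-n/2|$, so that $m((N+1)/G)=\frac14-Z^2/G^2$. Up to a factor depending only on $z$ and $n$,
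$$\mathbb P_\rho(Z=z)\propto m(\rho)^{n/2}\cosh\big(z\log\tfrac{1-\rho}{\rho}\big).$$
The likelihood ratio of $\rho_1$ to $\rho_2$ increases in $z$, so $Z$ is stochastically larger under $\rho_1$. The map $y\mapsto(\frac14-y)^{-\delta}-4\delta y$ is nondecreasing on $[0,\frac14)$, and $\mathbb E_\rho Z^2=n^2/4-n(n-1)m(\rho)$. By (3),
$$w_\alpha(\rho_1)-w_\alpha(\rho_2)\ge4\delta c_G\frac{n(n-1)}{G^2}\big(m(\rho_2)-m(\rho_1)\big)\ge4\delta\cdot\frac34\cdot\frac18\cdot\frac1{20}\ge\frac\delta{60}.\qquad\square$$

For $G\in\{2,3\}$ the weight is constant, so shaping only rescales the stepsize.

## 3 STOCHASTIC OPTIMIZATION ANALYSIS

**Assumption 3.** Every score is $L$-Lipschitz in $\theta$ and has norm at most $\Pi$. Here $L\in(0,\infty)$ and $\Pi\in(0,\infty]$, so the scores may be unbounded.

Let $V=\min\{\Pi^2,2L\log|\mathcal O|\}$, and define
$$\beta_\alpha=\sup_{0<\rho<1}\Big(\frac{w_\alpha}{c_G}-1\Big)\,d\,\min\big\{\Pi,\sqrt{2L\log(1/d)}\big\},\qquad \sigma_\alpha^2=\min\{4\Pi^2,\ 16LC_\alpha+4VG^{-\mu}\}.$$

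**Proposition 4 (Smoothness, bias and variance).** *Under Assumption 3, $J$ is $L$-smooth, $\|\nabla J\|^2\le M:=\min\{L,\Pi^2\}$, and*
$$\|g_\alpha/c_G-\nabla J\|\le\beta_\alpha,\qquad\mathbb E\|Y\|^2\le\sigma_\alpha^2,\qquad\beta_\alpha^2\le16\,\delta^2\min\{\Pi^2,\,4LC_{\alpha\wedge1/2}\}.$$

See Appendix C.1 for the proof. Below, $\tau$ is always independent of the run.

**Theorem 5 (Stationarity bound with averaged bias).** *Let Assumption 3 hold, let $G\ge2$, and let $0<\gamma_t\le1/L$. Fix $0\le s<T$ and any schedule $\alpha_t\in[0,1]$. Let $\bar\beta_t$ be the average (5) of $(\beta_{\alpha_t})_{t\ge s}$. If $\Gamma=\sum_{t=s}^{T-1}\gamma_t$ and $\mathbb P(\tau=t)=\gamma_t/\Gamma$ for $s\le t<T$, then*
$$\mathbb E\|\nabla J(\theta_\tau)\|^2\le\frac1\Gamma\Big[4\big(J^*-\mathbb EJ(\theta_s)\big)+10\sum_{t=s}^{T-1}\gamma_t\bar\beta_t^2+\frac{2L}{B}\sum_{t=s}^{T-1}\eta_t^2\sigma_{\alpha_t}^2\Big].$$

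The proof is in Appendix C.2. To compare with (4), take $s=0$ and a constant stepsize. The first terms agree. The second term is no larger, by (6) and the bound $\beta_\alpha\le\frac\Pi2[(G^2/(G-1))^\delta-1]$ from Proposition 1(a). The third is no larger because $\sigma_\alpha^2\le4\Pi^2$.

Our main result says that this bound is the true worst case. Let $\mathcal P(L,\Pi)$ be the class of problems satisfying Assumption 3, with arbitrary dimension, finite prompt and response sets, and starting point.

**Theorem 6 (Worst case of every schedule).** *Let $L,\Pi\in(0,\infty)$, $G\ge4$ and $B,T\ge1$. Take any $\alpha_t\in[0,1]$ and any $0<\eta_t\le1/(L+\Pi^2)$. Let $\tau$ and $\Gamma$ be as in Theorem 5 with $s=0$, and put*
$$\Psi=\min\Big\{M,\ \frac1\Gamma\Big[1+M\sum_{t<T}\gamma_t\bar\delta_t^{\,2}+\frac LB\sum_{t<T}\gamma_t^2\big(M+\Pi^2G^{-\mu_t}\big)\Big]\Big\}.$$
*Then*
$$\Psi\ \lesssim\ \sup_{\mathcal P(L,\Pi)}\mathbb E\|\nabla J(\theta_\tau)\|^2\ \lesssim\ \Lambda\Psi,\qquad\Lambda=\min\Big\{1+\frac{\Pi^2}L,\ \frac1{\min_{t<T}\alpha_t},\ \log G\Big\}.$$
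*In particular, the supremum is $\asymp\Psi$ if all $\alpha_t\ge\frac12$. If $\Pi^2\le L$, this holds for all schedules.*

Appendix D.1 gives the proof. The stepsize range contains that of (4). The three terms of $\Psi$ come from the distance to be climbed, from disagreement between unequally weighted prompts, and from sampling noise. Larger groups reduce only the part of the noise that arises within a prompt.

When $\alpha_t$ increases, it is natural to discard early iterates. Theorem 5 permits this through the choice of $s$, and no other distribution of the output index does better.

**Theorem 7 (Optimal output index).** *Let $G\ge4$, let $(\alpha_t)$ be nondecreasing, and let $\eta_t=\eta\le\frac12$ with $\eta\log^2(eT)\le B$. Then*
$$\inf_{\tau}\ \sup_{\mathcal P(1,1)}\mathbb E\|\nabla J(\theta_\tau)\|^2\ \asymp\ \Phi:=\min\Big\{1,\ \frac\eta B+\min_{0\le s<T}\Big[\frac1{\eta(T-s)}+\delta_s^2\Big]\Big\},$$
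*where the infimum is over all laws on $\{0,\dots,T-1\}$. A uniform law on a final segment attains this order. Conversely, a single problem satisfies $\mathbb E\|\nabla J(\theta_t)\|^2\gtrsim\Phi$ for all $t<T$. Without the condition $\eta\log^2(eT)\le B$, the upper bound and the lower bound $\gtrsim\eta/B$ remain valid.*

Appendix D.2 gives the proof. The same estimates also remove the score bound from the fixed-α result of Anonymous (2026, Theorem 8), whose smoothness constant is $4L+20\Pi^2$.

**Proposition 8 (Normalized objective).** *Under Assumption 3, $\widetilde J_\alpha=C_\alpha^{-1}\mathbb E_Q\int_0^{\rho_Q}w_\alpha$ is $10L$-smooth for all $G\ge2$ and $\alpha\in[0,1]$. For constant $\alpha$ and $\eta$ with $\widetilde\gamma=\eta C_\alpha\le1/(10L)$, and $\tau$ uniform on $\{0,\dots,T-1\}$,*
$$\mathbb E\|\nabla\widetilde J_\alpha(\theta_\tau)\|^2\le\frac2{\widetilde\gamma T}+\frac{160L\widetilde\gamma}B\min\{\Pi^2,\ 2L+VG^{-\mu}\}.$$

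The proof is in Appendix C.3.

## 4 CONSEQUENCES FOR CONCRETE SCHEDULES

In this section $L=\Pi=1$, $G\ge4$, the stepsize $\eta\le\frac12$ is constant, and implied constants may depend on $B$.

**Interleaved shaping.** Use $\alpha=\frac12$ on every $k$-th step and $\alpha=1$ otherwise. Then
$$\bar\delta_t\le\frac{\gamma/2}{1-(1-\gamma)^k}\le\frac12\Big(\gamma+\frac1k\Big).$$
With $\eta\asymp T^{-1/2}$, Theorem 5 gives $O(T^{-1/2}+k^{-2})$, while the bias term in (4) is at least of order $k^{-1}$. The rate $T^{-1/2}$ therefore survives $T^{3/4}$ evenly spaced GRPO steps. Bound (4) allows only order $T^{1/2}$ of them.

**Linear and cosine annealing.** The experiments of Anonymous (2026) anneal α from 0 to 1 over the training horizon. Remark 21 there observes that (4) does not tend to zero in this case. By Theorem 6, a uniformly drawn iterate really does fail: either $\gamma T\le1$, or $\bar\delta_t\gtrsim1$ on a constant fraction of the run. Late iterates succeed, at the following exact rate.

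**Corollary 9.** *Fix $p>0$, and let $\delta_t\asymp((T-1-t)/T)^p$ be nonincreasing. With constants also depending on $p$,*
$$\inf_{\eta}\inf_\tau\sup_{\mathcal P(1,1)}\mathbb E\|\nabla J(\theta_\tau)\|^2\asymp T^{-2p/(4p+1)}.$$
*The rate is $T^{-2/5}$ for $\alpha_t=\frac t{T-1}$ and $T^{-4/9}$ for $\alpha_t=\frac12\big(1-\cos\frac{\pi t}{T-1}\big)$.*

*Proof.* Put $n=T-s$. We have $\eta/B+1/(\eta n)\gtrsim n^{-1/2}$, with equality in order at $\eta=\frac12n^{-1/2}$. The minimum of $n^{-1/2}+((n-1)/T)^{2p}$ has the stated order, attained at $n\asymp T^{4p/(4p+1)}$. Now apply Theorem 7. Stepsizes that violate its logarithmic condition give an error $\gtrsim\log^{-2}(eT)$, which is larger. The two schedules correspond to $p=1$ and $p=2$. □

## 5 LIMITATIONS AND FUTURE WORK

We determined the worst-case mean-reward stationarity of α-GRPO as a function of its schedule. Two questions remain. Is the factor $\Lambda$ needed when $\alpha$ approaches 0 and $\Pi^2\gg L$? Does Theorem 7 extend to nonmonotone schedules and varying stepsizes?

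**Limitations:** (i) The lower bounds concern recursion (2). Variance-reduced methods use other updates and can be faster. (ii) The analysis measures the worst-case cost of shaping, not its possible benefit on particular models, and we report no experiments. (iii) Clipping, length normalization and AdamW are not covered.

## REFERENCES

A. Ahmadian et al. Back to basics: Revisiting REINFORCE-style optimization for learning from human feedback in LLMs. *ACL*, 2024.

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Anonymous. Prompt-level advantage shaping and α-GRPO. Submission to ICLR 2027, 2026.

D. Davis and B. Recht. What is the objective of reasoning with reinforcement learning? arXiv:2510.13651, 2025.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

C. Ge, C. H. Yin, H. Liang, and J. Zhang. Why GRPO needs normalization: A local-curvature perspective on adaptive gradients. arXiv:2601.23135, 2026.

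A. Koloskova, R. McKenna, Z. Charles, K. Rush, and B. McMahan. Gradient descent with linearly correlated noise: Theory and applications to differential privacy. *NeurIPS*, 2023.

Z. Liu et al. Understanding R1-Zero-like training: A critical perspective. *COLM*, 2025.

H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 2017.

G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

L. Pang, J. Luo, and R. Jin. TIC-GRPO: Provable and efficient optimization for reinforcement learning from human feedback. arXiv:2508.02833, 2026 version.

Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

S. U. Stich and S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. *JMLR*, 2020.

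V. B. Tadić and A. Doucet. Asymptotic bias of stochastic gradient search. *Annals of Applied Probability*, 2017.

H. Zhou et al. Demystifying group relative policy optimization: Its policy gradient is a U-statistic. arXiv:2603.01162, 2026.

## A MORE RELATED WORK

**Theory of GRPO.** Anonymous (2026) offsets large weights against small pass-probability gradients to prove smoothness. We use the same cancellation for the bias. Ge et al. (2026) also connect curvature to reward variance. Zhou et al. (2026) split the error of the leave-one-out estimator into terms of orders $1/B$, $1/(BG)$ and $1/(BG^2)$, and extend their analysis to standardized rewards. Our variance bound follows the same split between prompt and response noise. Pang et al. (2026) prove stationarity for unstandardized advantages with Lipschitz but unbounded scores. Their moment bounds, logarithmic in the vocabulary size, are the precedent for our term $\log|\mathcal O|$.

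**Biased stochastic gradients.** The usual nonconvex analysis charges the squared bias of each step (Ajalloeian & Stich, 2020). Tadić & Doucet (2017) give asymptotic results. The proof of Theorem 5 uses virtual iterates, as in Mania et al. (2017) and Stich & Karimireddy (2020). Koloskova et al. (2023) restart such iterates on the time scale $1/(L\gamma)$ to handle correlated noise, and the averaging in (5) plays the same role.

**Lower bounds.** Drori & Shamir (2020) show that the standard rate of SGD is tight, and our long-slope instance is a familiar device in this area. Paczolay et al. (2026) obtain rates $\Theta(\varepsilon^{-4})$ without and $\Theta(\varepsilon^{-3})$ with coupled feedback, in a black-box model that allows parameter-dependent rewards. In our setting neither the noise nor the bias can be chosen freely, since both must arise from (1).

## B PROOF OF PROPOSITION 1

Part (a) follows from the two forms of (3), since $\frac{G-1}{G^2}\le m(k/G)\le1$ for $0<k<G$.

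For (b), write $w_\alpha=c_G\sum_{k=0}^na_kb_k$, where $n=G-2$, $a_k=m(\frac{k+1}G)^{-\delta}$ and $b_k=\binom nk\rho^k(1-\rho)^{n-k}$. Differentiation gives
$$\rho w_\alpha'=c_G\sum_{k=1}^nk(a_k-a_{k-1})b_k.$$
Since $a_{k-1}/a_k\le((k+1)/k)^\delta\le(k+1)/k$, we obtain $\rho w_\alpha'\ge-w_\alpha$. The symmetry $w_\alpha(\rho)=w_\alpha(1-\rho)$ then gives $(1-\rho)w_\alpha'\le w_\alpha$. These two inequalities imply (b).

The first of them also says that $\rho w_\alpha(\rho)$ is nondecreasing. Hence
$$C_\alpha\ge\int_d^1w_\alpha(x)\,dx\ge d\,w_\alpha(d)\int_d^1\frac{dx}x,$$
which is (c).

Finally, $C_\alpha=\frac1G\sum_{k=1}^{G-1}m(k/G)^{\alpha-1}\ge c_G$. Since $m(x)^{\alpha-1}\le x^{\alpha-1}+(1-x)^{\alpha-1}$, we have $C_\alpha\le\frac2G\sum_k(k/G)^{\alpha-1}$. This is at most $2\int_0^1x^{\alpha-1}dx$ and at most $2\sum_k1/k$, which proves (d). □

## C UPPER BOUND DETAILS

We use the standard fact that a differentiable $f$ is $K$-smooth if and only if $|f(\theta+u)-f(\theta)-\langle\nabla f(\theta),u\rangle|\le K\|u\|^2/2$ for all $\theta,u$.

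### C.1 Proof of Proposition 4

Fix a prompt and a set $A$ of responses, and let $p(\theta)=\pi_\theta(A)>0$. Since each $\log\pi_\theta(o)$ is $L$-smooth,
$$1\ge p(\theta+u)\ge\mathbb E\big[\mathbf 1_A\exp(\langle u,S\rangle-L\|u\|^2/2)\big].\tag{7}$$
Prompts whose responses are all correct or all incorrect contribute nothing, so assume $0<\rho<1$.

**Smoothness.** Using $e^x\ge1+x$ in (7) gives $p(\theta+u)\ge p+\langle u,\nabla p\rangle-L\|u\|^2/2$. Apply this to the correct responses and to the incorrect responses. It follows that $\rho$, and hence $J$, is $L$-smooth.

**Conditional moments.** Apply Jensen's inequality in (7), with $u=\mathbb E[S\mid A]/L$. This gives
$$\|\mathbb E[S\mid A]\|^2\le2L\log(1/p).\tag{8}$$
Taking the less likely of the two reward classes, we get
$$\|\nabla\rho\|\le d\min\big\{\Pi,\sqrt{2L\log(1/d)}\big\}\le\sqrt M.\tag{9}$$
For singletons, (8) reads $\|S(o)\|^2\le2L\log(1/\pi_\theta(o))$. Since $\mathbb E[1/\pi_\theta(O)\mid A]=|A|/p$, Jensen's inequality also gives
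$$\mathbb E[\|S\|^2\mid A]\le\min\{\Pi^2,2L\log(|\mathcal O|/p)\}\le V+2L\log(1/p).\tag{10}$$

**Bias.** The inequality $\|g_\alpha/c_G-\nabla J\|\le\beta_\alpha$ follows from (9). By (3), $\beta_\alpha$ is convex in $\delta$ and vanishes at $\delta=0$. Proposition 1(a) gives $w_\alpha d\le2$, so $\beta_\alpha\le\delta\beta_0\le4\delta\Pi$.

For $\alpha\le\frac12$, Proposition 1(c) gives
$$\beta_\alpha^2\le8L\sup_\rho\,(w_\alpha d)\big(w_\alpha d\log(1/d)\big)\le16LC_\alpha\le64\delta^2LC_\alpha.$$
For $\alpha>\frac12$, convexity gives $\beta_\alpha^2\le4\delta^2\beta_{1/2}^2\le64\delta^2LC_{1/2}$.

**Variance.** By (1), $\|Y\|\le2\Pi$. Given mixed rewards, $\bar S_+$ averages $X$ independent scores conditioned on correctness. So (8) and (10) give
$$\mathbb E\big[\|\bar S_+\|^2\mid R_1,\dots,R_G\big]\le4L\log(1/d)+V/X.$$
On mixed groups, $\widehat m^{2\alpha}/X\le(X/G)^\mu/X\le G^{-\mu}$. By (3) and Proposition 1(c),
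$$\mathbb E[\widehat m^{2\alpha}\mathbf 1_{\{0<X<G\}}]\log(1/d)\le m\,w_\alpha\log(1/d)\le C_\alpha.$$
The same bounds hold for $\bar S_-$. Therefore $\mathbb E\|Y\|^2\le4(4LC_\alpha+VG^{-\mu})$. □

### C.2 Proof of Theorem 5

Write $\mathbb E_t$ for expectation given the past before step $t$. By Proposition 4,
$$\theta_{t+1}=\theta_t+\gamma_t(\nabla J(\theta_t)+e_t)+\eta_t\xi_t,$$
where $e_t$ is determined by the past, $\|e_t\|\le\beta_{\alpha_t}$, $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|^2\le\sigma_{\alpha_t}^2/B$. Define
$$u_s=0,\qquad u_{t+1}=(1-L\gamma_t)u_t+\gamma_te_t,\qquad y_t=\theta_t-u_t.$$
Induction gives $L\|u_t\|\le\bar\beta_t$. With $v_t=\nabla J(\theta_t)+Lu_t$, we have
$$y_{t+1}=y_t+\gamma_tv_t+\eta_t\xi_t,\qquad\|v_t-\nabla J(y_t)\|\le2\bar\beta_t.$$
By smoothness and $L\gamma_t\le1$,
$$\begin{aligned}\mathbb E_tJ(y_{t+1})&\ge J(y_t)+\gamma_t\langle\nabla J(y_t),v_t\rangle-\frac{\gamma_t}2\|v_t\|^2-\frac{L\eta_t^2\sigma_{\alpha_t}^2}{2B}\\&\ge J(y_t)+\frac{\gamma_t}2\|\nabla J(y_t)\|^2-2\gamma_t\bar\beta_t^2-\frac{L\eta_t^2\sigma_{\alpha_t}^2}{2B}.\end{aligned}$$
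Sum over $s\le t<T$ and use $y_s=\theta_s$:
$$\sum_t\gamma_t\mathbb E\|\nabla J(y_t)\|^2\le2(J^*-\mathbb EJ(\theta_s))+4\sum_t\gamma_t\bar\beta_t^2+\frac LB\sum_t\eta_t^2\sigma_{\alpha_t}^2.$$
The theorem follows from $\|\nabla J(\theta_t)\|^2\le2\|\nabla J(y_t)\|^2+2\bar\beta_t^2$. □

### C.3 Proof of Proposition 8

Restrict to a line with unit direction $u$, use dots for derivatives along it, and put $Z=\langle u,S\rangle$. By (7) with $A=\mathcal O$, we have $\mathbb Ee^{\lambda Z}\le e^{L\lambda^2/2}$. Integrating over $\lambda\sim\mathcal N(0,1/(2L))$ gives $\mathbb Ee^{Z^2/(4L)}\le\sqrt2$. Jensen's inequality then gives $\mathbb E[Z^2\mid A]\le4L\log(\sqrt2/p)$.

The function $\dot p$ is locally Lipschitz. Almost everywhere, $\ddot p=\mathbb E[\mathbf 1_A(\dot Z+Z^2)]$ with $|\dot Z|\le L$. Taking the less likely reward class and using $d\le\frac12$,
$$|\ddot\rho|\le Ld\big(1+4\log(\sqrt2/d)\big)\le8Ld\log(1/d).$$
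By (9) and Proposition 1(b) and (c),
$$|w_\alpha'\dot\rho^2+w_\alpha\ddot\rho|\le10L\,w_\alpha d\log(1/d)\le10LC_\alpha.$$
Integrating twice along the line and averaging over prompts proves the smoothness claim.

The estimator $\widehat g_t/C_\alpha$ is unbiased for $\nabla\widetilde J_\alpha$, and $0\le\widetilde J_\alpha\le1$. The one-step estimate of C.2, with zero bias and smoothness $10L$, therefore gives the bound $2/(\widetilde\gamma T)+10L\widetilde\gamma\sigma_\alpha^2/(C_\alpha^2B)$. Now use $C_\alpha\ge\frac12$. □

## D LOWER BOUND DETAILS

The change of variable $\theta\mapsto\sqrt L\,\theta$ replaces $(L,\Pi,\eta_t)$ by $(1,\Pi/\sqrt L,L\eta_t)$. It divides both $\|\nabla J\|^2$ and $\Psi$ by $L$, so we assume $L=1$. Put
$$c=\tfrac1{100},\qquad a=\sqrt M=\min\{1,\Pi\},\qquad\chi_I(\theta)=(1-\operatorname{dist}(\theta,I))_+.$$

All but one of our problems have $\theta\in\mathbb R$ and two responses, of which one is correct. Their pass probabilities lie in $[\frac1{10},\frac12]$, with $|\rho'|\le2ca$ and $\rho'$ being $2c$-Lipschitz. The scores $\rho'/\rho$ and $-\rho'/(1-\rho)$ are then bounded by $a/5$ and are $1$-Lipschitz. So these problems belong to $\mathcal P(1,\Pi)$. By (1) and Proposition 1, they satisfy
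$$Y=\kappa\rho_Q'\ \text{ for a random }\kappa\in[0,12],\qquad w_\alpha\le12,\qquad|w_\alpha'|\le120.\tag{11}$$

### D.1 Proof of Theorem 6

Propositions 1(d) and 4 give $\beta_{\alpha_t}^2\lesssim\Lambda M\delta_t^2$ and $\sigma_{\alpha_t}^2\lesssim\Lambda M+\Pi^2G^{-\mu_t}$. The upper bound follows from Theorem 5 and $\|\nabla J\|^2\le M$.

For the lower bound, let $W=\sup_{\mathcal P(1,\Pi)}\sum_{t<T}\gamma_t\mathbb E\|\nabla J(\theta_t)\|^2$. We show that each of
$$\min\{1,M\Gamma\},\qquad M\sum_t\gamma_t\bar\delta_t^{\,2},\qquad\frac MB\sum_t\gamma_t^2,\qquad\frac{\Pi^2}B\sum_t\gamma_t^2G^{-\mu_t}$$
is $\lesssim W$. This suffices, since their sum is at least $\Gamma\Psi$.

**Step 1: a long slope.** Let $b=\min\{a,\Gamma^{-1/2}\}$. Take one prompt with
$$\rho(\theta)=\tfrac25+cb\int_{-\infty}^\theta\chi_{[0,1/b]},\qquad\theta_0=0.$$
By (11), step $t$ lies in $[0,b\gamma_t]$. Since $b\Gamma\le1/b$, all iterates lie in $[0,1/b]$, where $J'=cb$. Thus $W\ge c^2b^2\Gamma=c^2\min\{1,M\Gamma\}$.

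**Step 2: two opposing prompts.** Write $x=\theta/a$, start at $x_0=\pi/4$, and take
$$\rho_1=\tfrac3{20}+ca^2\cos(x-\tfrac\pi4),\qquad\rho_2=\tfrac25+ca^2\cos(x+\tfrac\pi4).$$
By (11), a single-group update from $x\in[-\frac\pi4,\frac\pi4]$ moves toward one endpoint without passing it. A batch update averages such moves, so the interval is invariant. Also $|x_{t+1}-x_t|\le0.12\eta_t\le\gamma_t$. On the interval,
$$|J'|=\frac{ca}{\sqrt2}|\sin x|\ge\frac{ca}2|x|.\tag{12}$$
Writing $w_i=w_{\alpha_t}(\rho_i)$ for the two weights, we have $\mathbb E_tx_{t+1}=x_t+\eta_tk_t(x_t)$, where
$$k_t(x)=\frac c{2\sqrt2}\big[(w_1-w_2)\cos x-(w_1+w_2)\sin x\big].$$
Proposition 2 and (11) give $\eta_tk_t(x)\ge\gamma_t(c_1\delta_t-|x|)$ with $c_1=c/240$. Let $r_t=(\mathbb Ex_t^2)^{1/2}$. Then
$$\mathbb Ex_{t+1}\ge(1-\gamma_t)\mathbb Ex_t+\gamma_t(c_1\delta_t-2r_t).$$
Since $x_0\ge0$, induction gives $\mathbb Ex_t\ge c_1\bar\delta_t-2\bar r_t$. Hence $c_1\bar\delta_t\le r_t+2\bar r_t$. The triangle inequality in weighted $\ell^2$ and (6) give
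$$c_1^2\sum_t\gamma_t\bar\delta_t^{\,2}\le9\sum_t\gamma_tr_t^2.$$
By (12), $M\sum_t\gamma_t\bar\delta_t^{\,2}\lesssim W$.

**Step 3: noise between prompts.** Keep the same problem. The conditional means of $Y/a$ given the two prompts are $cw_1\sin(\frac\pi4-x)$ and $-cw_2\sin(\frac\pi4+x)$. They differ by at least $c\,c_G\sqrt2\cos x\ge c/2$, so $\operatorname{Var}(Y/a)\ge c^2/16$.

By (11), $|k_t'|\le12c+120c^2\le\frac12$. The map $x\mapsto x+\eta_tk_t(x)$ therefore multiplies distances by at least $1-\eta_t/2$. Comparing two independent copies of $x_t$, we see that it multiplies the variance by at least $1-\eta_t$. So $\nu_t=\operatorname{Var}x_t$ satisfies $\nu_0=0$ and
$$\nu_{t+1}\ge(1-\eta_t)\nu_t+\frac{c^2\eta_t^2}{16B}.\tag{13}$$
We have $\nu_T\le\min\{1,\Gamma^2\}\le\min\{1,\Gamma\}$. Summing (13) and using (12) and Step 1,
$$\frac MB\sum_t\gamma_t^2\lesssim M\nu_T+M\sum_t\eta_t\nu_t\lesssim\min\{1,M\Gamma\}+W\lesssim W.$$

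**Step 4: noise within prompts.** If $\Pi\le1$, the fourth quantity is at most the third. Otherwise take dimension $D=\lfloor\Pi^2\rfloor\ge\Pi^2/2$, and note that $\eta_tD\le1$. There are two prompts, with
$$\rho_1(\theta)=\frac12+\frac cD\sum_{i=1}^D\cos(\sqrt D\,\theta^i),\qquad\rho_2=\frac1G.$$
A response consists of its reward bit and $D$ further symbols $z_i\in\{0,1,2,3\}$. These are all independent, with $\mathbb P(z_i=k)=\frac14(1+c\cos(\theta^i-k\pi/2))$.

The gradient and Hessian of $\rho_1$ have norm at most $c$, and the symbols contribute a diagonal Hessian to $\log\pi_\theta$. So the scores are bounded by $4c\sqrt D$ and are $1$-Lipschitz, and the problem lies in $\mathcal P(1,\Pi)$. The score of $z_i$ is centered, bounded by $c/(1-c)$, and has variance $I_i\ge c^2/4$.

Given the prompt and mixed rewards, coordinate $i$ of $Y$ has variance
$$\widehat m^{2\alpha}I_i\Big(\frac1X+\frac1{G-X}\Big)=\frac{I_i\,\widehat m^{2\alpha-1}}G.$$
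For the first prompt, its expectation is at least $I_i\mathbb E\widehat m/G=I_ic_Gm(\rho_1)/G\ge I_i/(6G)$. For the second, the event $X=1$ has probability at least $1/e$ and contributes at least $I_iG^{-2\alpha}/6$. Hence $\operatorname{Var}Y^i\ge c^2G^{-\mu}/48$ at every $\theta$.

Let $x_t^i=\sqrt D\,\theta_t^i$, and start at $x_0^i=\pi/2$. Fix $i$ and $t$, and write $x=x_t^i$ and $\Delta=x_{t+1}^i-x_t^i$. Since $|Y^i|\le8c$ and $w_\alpha(\rho_1)\le5$,
$$\Delta^2\le64c^2\eta_t,\qquad|\mathbb E_t\Delta|\le3c\eta_t|\sin x|.$$
Put $f=\sin^2$. For $y$ between $x$ and $x+\Delta$, we have $f''(y)/2=1-2f(y)\ge1-4f(x)-4\Delta^2\ge\frac12-4f(x)$. Taylor's theorem gives
$$\mathbb E_tf(x+\Delta)\ge(1-6c\eta_t-256c^2\eta_t)f(x)+\tfrac12\mathbb E_t\Delta^2\ge(1-\eta_t)f(x)+\frac{c^2D\eta_t^2G^{-\mu_t}}{96B}.$$
Summing and using $f(x_T^i)\le1=f(x_0^i)$,
$$\sum_t\eta_t\mathbb Ef(x_t^i)\ge\frac{c^2D}{96B}\sum_t\eta_t^2G^{-\mu_t}.$$
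Finally, $\|\nabla J\|^2=\frac{c^2}{4D}\sum_if(x^i)$. Averaging over $i$ shows that the fourth quantity is $\lesssim W$. □

### D.2 Proof of Theorem 7

**Upper bound.** Apply Theorem 5 on $\{s,\dots,T-1\}$. Monotonicity gives $\bar\beta_t\le4\delta_s$, and $\sigma_{\alpha_t}^2\le4$. Minimize over $s$, and use $\|\nabla J\|^2\le1$.

**The noise floor.** Use the problem of Step 2 with $a=1$. If $\eta t\le1$, then $x_t\ge\frac\pi4-0.12\ge\frac12$. If $\eta t>1$, then (13) gives $\nu_t\ge(1-e^{-1})c^2\eta/(16B)$. By (12), $\mathbb EJ'(\theta_t)^2\gtrsim\eta/B$ for every $t$. The logarithmic condition has not been used so far.

**The schedule term.** Define $\varepsilon>0$ and two constants by
$$\varepsilon^2=\min\Big\{1,\ \min_{s<T}\max\Big(\frac1{\eta(T-s)},\delta_s^2\Big)\Big\},\qquad c_2=\frac c{1600},\qquad K=\frac9{c_2^2}.$$
Then $\Phi\le\eta/B+2\varepsilon^2$. If $\varepsilon^2<K\eta/B$, the noise floor proves the claim, so assume $\varepsilon^2\ge K\eta/B$. Let $s^*$ be the first $s<T$ with $\delta_s<\varepsilon$, or $T$ if there is none. By the definition of $\varepsilon$,
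$$\delta_t\ge\varepsilon\ \text{ for }t<s^*,\qquad\eta(T-s^*)\le\varepsilon^{-2}.\tag{14}$$

We build a mean reward with a long slope of order $\varepsilon$. Shaping holds the iterate near the bottom until time $s^*$, and too little time then remains to reach the top. Set
$$h(\theta)=c\int_{-\infty}^\theta\chi_{[1,3]},\qquad j(\theta)=\frac{c\varepsilon}{600}\int_{-\infty}^\theta\chi_{[-3,5/\varepsilon]}.$$
Take two prompts with $\rho_1=\frac15-h$ and $\rho_2=\frac3{10}+h+j$, and start at $\theta_0=0$. On $[-3,5/\varepsilon]$ we have $J'=c\varepsilon/1200$. The mean update satisfies
$$2g_{\alpha_t}=-(w_1-w_2)h'+w_2j',\qquad\tfrac34\le w_2\le5.$$
Proposition 2 and (14) give three bounds:

- $g_{\alpha_t}\le-c_2\varepsilon$ on $[1,3]$ for $t<s^*$;
- $g_{\alpha_t}\ge c_2\varepsilon$ on $[-3,-1]$ for all $t$;
- $g_{\alpha_t}\le\varepsilon$ everywhere.

Since $|Y|\le1$, every step has length at most 1. By Hoeffding's lemma, the noise $\xi_t=\widehat g_t-g_{\alpha_t}(\theta_t)$ satisfies $\mathbb E_te^{\lambda\xi_t}\le e^{\lambda^2/(2B)}$.

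Suppose the iterate first exceeds 3 at a time $t_2\le s^*$. Let $t_1-1$ be the last earlier time at which it is at most 1. Then $\theta_{t_1}\le2$, and $\theta_t\in[1,3]$ for $t_1\le t<t_2$. With $n=t_2-t_1\ge1$, the first bound forces
$$\sum_{t=t_1}^{t_2-1}\eta\xi_t\ge1+c_2\varepsilon\eta n.$$
For fixed $t_1<t_2$, the Chernoff bound shows that this inequality has probability at most
$$\exp\Big(-\frac{B(1+c_2\varepsilon\eta n)^2}{2\eta^2n}\Big)\le\exp\Big(-\frac{2c_2\varepsilon B}\eta\Big)\le(eT)^{-6}.$$
The last step uses $\varepsilon B/\eta\ge\sqrt{KB/\eta}\ge\sqrt K\log(eT)$. The same argument applies to a downward crossing of $[-3,-1]$ at any time. Take a union bound over both directions and at most $T^2$ pairs of times. With probability at least $\frac34$, we have $\theta_t\ge-3$ for all $t\le T$ and $\theta_t\le3$ for all $t\le s^*$.

After time $s^*$, the total upward drift is at most $\varepsilon\eta(T-s^*)\le1/\varepsilon$. The accumulated noise has variance at most $\eta^2(T-s^*)/B\le\eta/(B\varepsilon^2)\le1/K$. By Doob's inequality, its maximum exceeds 1 with probability at most $1/K\le\frac14$.

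So with probability at least $\frac12$, the whole run stays in $[-3,4+1/\varepsilon]\subset[-3,5/\varepsilon]$. Therefore $\mathbb EJ'(\theta_t)^2\ge\frac12(c\varepsilon/1200)^2\gtrsim\Phi$ for every $t<T$. □
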